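\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\tr}{^\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\operatorname{bx}}
\newcommand{\den}{\operatorname{den}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nint}{\operatorname{nint}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Lagrangian Reformulations over a Box:\\
Edge Directions and Denominators Determine the Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many Ising, analog and quantum solvers accept only a smooth, usually quadratic, function on a box. Lagrangian relaxation puts linearly constrained binary problems in this form exactly, but it fails to be exact once continuous variables are present. We ask whether auxiliary variables and an affine change of variables can restore exactness, and how many variables this takes.

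We show that every bounded mixed-binary linear set has a quadratic penalty on a box that is exact for all Lipschitz objectives. Among all differentiable exact penalties, the least possible number of continuous variables \emph{equals} the number of edge directions of the set. The least total number of variables is determined, up to a polynomial factor, by this number and by the bit length of the common denominator of the vertices. For instance, $r^2$ variables suffice for the $r\times r$ permutation matrices, whereas the optimal number for the doubly stochastic matrices is $(1.139\ldots+o(1))\,r!\,(r-1)!$. The lower bounds are unconditional. We also show that linear size suffices if the multipliers become variables and the gradient of the objective enters the penalty.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A growing number of optimization devices handle no constraints other than bounds on the variables. Ising machines minimize a quadratic function of binary variables. Analog optical machines~\cite{aim} and quantum Hamiltonian descent~\cite{qhd} also accept continuous variables. To use any of them, one must move the constraints into the objective, preferably without changing the optimal solutions and without raising the degree above two.

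Let $A\in\Z^{m\times n}$, $b\in\Z^m$, $J\subseteq\{1,\dots,n\}$ and $f:\R^n\to\R$, and consider the problem
\begin{equation}
\tag{B}\label{B}
\min\{f(x):x\in F\},\qquad F:=\{x\in[0,1]^n: Ax=b,\ x_j\in\{0,1\}\text{ for all }j\in J\}.
\end{equation}
We assume throughout that $F\ne\emptyset$. Quintero, Vera and Zuluaga~\cite[Sec.~4.2]{qvz} study, among others, the Lagrangian relaxation
\begin{equation}
\label{eq:qvz}
\min\Big\{f(x)+y\|Ax-b\|^2+z\sum_{j\in J}x_j(1-x_j):x\in[0,1]^n\Big\}.
\end{equation}
When all variables are binary and $f$ is $L$-smooth, they prove that~\eqref{eq:qvz} is equivalent to~\eqref{B} for large finite $y$ and $z$. For mixed problems they obtain convergence in the limit, and they ask whether finite multipliers might suffice there too. For~\eqref{eq:qvz} they do not, for a classical reason: the problem $\min\{x:2x=1\}$ has value $\frac12$, while its relaxation has value $\frac12-\frac1{16y}$ for all $y\ge\frac14$.

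However, \eqref{eq:qvz} comes from just one description of $F$, and~\cite{qvz} shows that the description affects both the exactness and the size of a reformulation. We therefore ask: \emph{does $F$ have some smooth description whose Lagrangian relaxation over a box is exact, and how many variables does the smallest one need?}

To make this precise, define a \emph{lift} of $F$ of \emph{size} $N$ to be an affine map $T:\R^N\to\R^n$ together with a differentiable function $h:\R^N\to\R$ such that
\[
h\ge0\text{ on }[0,1]^N\quad\text{and}\quad T(\cH)=F,\qquad\text{where }\cH:=\{w\in[0,1]^N:h(w)=0\}.
\]
Then~\eqref{B} amounts to minimizing $f(T(w))$ over the box subject to $h(w)=0$, which has the Lagrangian relaxation
\begin{equation}
\tag{L$_y$}\label{L}
\min\{f(T(w))+y\,h(w):w\in[0,1]^N\}.
\end{equation}
We require $T$ to be affine so that quadratic objectives stay quadratic. Write $(\cdot)^*$ for the optimal value of a problem. The lift is \emph{exact for $f$} if $\eqref{L}^*=\eqref{B}^*$ for some $y\in\R$, and it is \emph{exact} if it is exact for every linear~$f$. Coordinate $i$ of the lift is \emph{continuous} if $0<w_i<1$ for some $w\in\cH$. Let $\bx(F)$ be the least size of an exact lift.

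The answer involves two quantities. One is the number $E$ of edge directions of the polytopes that make up $F$. The other is the least common denominator $D$ of their vertices. Let $\Delta\ge1$ be the largest absolute value of a subdeterminant of $A$. In Theorems~\ref{thm:lower} and~\ref{thm:upper} we prove
\begin{equation}
\label{eq:main}
\max\Big\{E,\ \frac{\log D}{2\log(2\Delta)}-\frac12\Big\}\ \le\ \bx(F)\ \le\ E+O\big(n\log D+n^5\log^2(2\Delta)\big),
\end{equation}
and we show that the least number of continuous coordinates in an exact lift is precisely $E$. The lower bounds hold for all differentiable penalties. The bound $E$ holds even for one fixed polynomial objective, to which the lift may be tailored. The upper bound is achieved by a \emph{quadratic} penalty that does not depend on $f$. This penalty yields exactly the optimal solutions of~\eqref{B} as soon as $y$ exceeds the Lipschitz constant of $f$.

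In Section~\ref{sec:apps} we evaluate these bounds. Problems with a fixed number of equations have exact quadratic lifts of polynomial size. The continuous versions of assignment and set packing need exponential size, although their binary versions need no auxiliary variables. Even a finite set $F$ can need exponential size, for arithmetic reasons. Theorem~\ref{thm:pd} marks the limit of these negative results: if the added term may change sign and depend on $\nabla f$, then $3n+m$ variables always suffice.

Earlier work falls into two groups. The first concerns exactness. For binary problems, quadratic penalties for linear equations are exact~\cite{lasserre,qvz}. Concave penalties for integrality are exact when the linear constraints are kept~\cite{ragh,lethi}. When the linear constraints of a mixed-integer problem are relaxed, exactness has been obtained with nonsmooth terms such as norms~\cite{fas,gad,bnp}, recently also for nonconvex objectives~\cite{isa}. In the original variables, nonsmoothness is in general necessary~\cite{bertsekas}. The penalties of~\cite{hn,dolgopolik} use one extra variable, but are smooth only where that variable is positive, which excludes the solutions. The second group concerns size. Lower bounds on auxiliary variables are known for purely binary quadratic models~\cite{abcg,friedl}. Extension complexity~\cite{yannakakis} measures lifts that keep their linear constraints, so it is small for every polytope of the form $F$. Edge directions govern the complexity of the convex maximization algorithm of Onn and Rothblum~\cite{or}. Hybrid zonotopes~\cite{bird} are affine images of mixed-binary boxes, but they allow equations in the continuous variables, and these are what we must remove. To our knowledge, neither the existence of exact lifts nor their size has been studied.

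Section~\ref{sec:prelim} collects notation and two standard facts. Section~\ref{sec:main} contains the three theorems, Section~\ref{sec:apps} applies them, and Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are in base $2$, and $\|\cdot\|$ and $\dist$ are Euclidean. For a vector $g$, we write $g^+$ and $g^-$ for its positive and negative parts, so $g=g^+-g^-$. For $u\in[0,1]^K$, let $\nint(u)$ be a nearest binary vector. Then
\begin{equation}
\label{eq:round}
\|u-\nint(u)\|_1\le2\sum_i u_i(1-u_i).
\end{equation}
A function is $L$-smooth on a set if its gradient is $L$-Lipschitz there.

A \emph{slice} of $F$ is a nonempty polytope $\{x\in F:x_J=\xi\}$ with $\xi\in\{0,1\}^J$. By the faces, edges and vertices of $F$ we mean those of its slices. Thus $E$ is the number of classes of parallel edges of $F$. For a rational vector $v$, let $\den(v)$ be the least positive integer with $\den(v)\,v\in\Z^n$. Thus $D$ is the least common multiple of $\den(v)$ over the vertices $v$ of $F$. We count the empty determinant, equal to $1$, among the subdeterminants of $A$.

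\begin{lemma}
\label{lem:cramer}
\begin{enumerate}[label=(\roman*)]
\item For each vertex $v$ of $F$, $\den(v)$ divides a nonzero subdeterminant of $A$. In particular, $\den(v)\le\Delta$.
\item Each edge of $F$ is parallel to a nonzero $g\in\Z^n$ with $Ag=0$, $g_J=0$ and $\|g\|_\infty\le\Delta$. This vector spans the kernel of a set of at most $m+1$ columns of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the set of coordinates that lie strictly between $0$ and $1$ on the relative interior of the face, and let $A_S$ consist of the corresponding columns. Then $S\cap J=\emptyset$, and the direction space of the face is $\ker A_S$, padded with zeros. For a vertex, $A_S$ has full column rank and $A_Sv_S$ is integral, so Cramer's rule gives (i). For an edge, $A_S$ has rank $|S|-1\le m$. Its kernel is spanned by the vector of signed maximal minors of $|S|-1$ independent rows.
\end{proof}

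We fix such vectors $g_1,\dots,g_E$, one for each edge direction.

An integer variable with range $\{l,\dots,l+U\}$ can be written as an affine function, with integer coefficients, of $\lceil\log(U+1)\rceil$ bits. One uses powers of two and reduces the last weight so that exactly this range occurs. The next lemma is the usual way to encode equations in such variables.

\begin{lemma}
\label{lem:qubo}
Consider equations of degree at most two, with integer coefficients, in bounded integer variables. Encode the variables by bits, and add one bit for each product of two bits that occurs in the equations. Then there is a quadratic polynomial $q$ with integer coefficients, nonnegative on binary vectors, whose binary zeros are exactly the encodings of the solutions.
\end{lemma}

\begin{proof}
For bits $u,u',v$, Rosenberg's polynomial~\cite{rosenberg} $uu'-2uv-2u'v+3v$ is nonnegative and vanishes exactly when $v=uu'$. Replace each product by its new bit, which makes the equations linear. Let $q$ be the sum of the squared residuals and the Rosenberg polynomials.
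\end{proof}

\section{Characterizing the size of exact lifts}
\label{sec:main}

We first show that an exact lift needs a separate variable for each edge direction, and that it must reach each vertex from a corner of the box. We then construct quadratic lifts that need little more. Finally, we show what changes when the penalty is allowed to be negative.

\subsection{Lower bounds}

Write $T(w)=T_0+\sum_{i=1}^Nw_iT_i$, and call $T_1,\dots,T_N$ the columns of $T$. The next lemma is the classical obstruction to smooth exact penalties~\cite{bertsekas}, applied to one coordinate.

\begin{lemma}
\label{lem:first}
Let the lift $(T,h)$ be exact for a differentiable function $f$. Let $w\in\cH$ be such that $x=T(w)$ is optimal for~\eqref{B}. If $0<w_i<1$, then $\nabla f(x)\tr T_i=0$.
\end{lemma}

\begin{proof}
For a suitable $y$, the point $w$ minimizes both $h$ and $f\circ T+yh$ over the box. So the $i$th partial derivatives of both functions vanish at $w$.
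\end{proof}

\begin{theorem}[Lower bounds]
\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every exact lift of $F$ has at least $E$ continuous coordinates.\label{it:edges}
\item The size $N$ of every exact lift of $F$ satisfies $D\le\Delta^{2N+1}$.\label{it:den}
\item There is a polynomial $f$, depending only on $F$, such that every lift that is exact for $f$ has at least $E$ continuous coordinates.\label{it:single}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi$ be a face of $F$. Let $a_0,\dots,a_R$ be those among the affine functions $x_j$, $1-x_j$ and $(Ax-b)_i$ that vanish on $\Phi$. They are nonnegative on $F$. Their common zero set in $\R^n$ is the affine hull of $\Phi$, and their common zero set in $F$ is $\Phi$. Put
\[
\varphi_\Phi(x,\theta)=\sum_{r=0}^R\theta^ra_r(x),\qquad \nu_\Phi(\theta)=\sum_{r=0}^R\theta^r\nabla a_r .
\]
For $x\in F$ and $\theta>0$ we have $\varphi_\Phi(x,\theta)\ge0$, with equality if and only if $x\in\Phi$.

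Given a lift, call $\theta>0$ \emph{generic} for $\Phi$ if every column $T_i$ orthogonal to $\nu_\Phi(\theta)$ lies in the direction space of $\Phi$. If $T_i$ is not in that space, then $\nu_\Phi(\theta)\tr T_i$ is a nonzero polynomial in $\theta$. Hence all but finitely many $\theta>0$ are generic.

To prove~\ref{it:edges}, let $\Phi$ be an edge, let $\theta$ be generic, and take $f(x)=\nu_\Phi(\theta)\tr x$. The optimal set of~\eqref{B} is $\Phi$. Choose $x\in\Phi$ outside the finite set $T(\{0,1\}^N)$, and $w\in\cH$ with $T(w)=x$. Some index $i$ satisfies $0<w_i<1$ and $T_i\neq0$, since otherwise $x=T(\nint(w))$. By Lemma~\ref{lem:first} and genericity, $T_i$ is parallel to $\Phi$. Nonparallel edges therefore give different continuous coordinates.

To prove~\ref{it:den}, apply the same argument to a vertex $v$. Now the direction space is $\{0\}$, so $T_i=0$ whenever $0<w_i<1$. Hence $v\in T(\{0,1\}^N)$. Let $W\subseteq\{0,1\}^N$ consist of one preimage of each vertex. Let $w^0,\dots,w^r\in W$ be an affine basis of the affine hull of $W$, and put $v^i=T(w^i)$. The matrix with columns $w^i-w^0$ has rank $r\le N$ and entries in $\{0,\pm1\}$. By Hadamard's inequality, it has an $r\times r$ minor whose absolute value $\delta$ satisfies $1\le\delta\le N^{N/2}$. By Cramer's rule, each $w\in W$ equals $w^0+\sum_i\mu_i(w^i-w^0)$ with all $\delta\mu_i\in\Z$. Applying $T$ shows that each vertex has the form $v^0+\sum_i\mu_i(v^i-v^0)$ with such $\mu_i$. Thus $D$ divides $\delta\prod_{i=0}^r\den(v^i)$, and
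\[
D\le N^{N/2}\Delta^{N+1}.
\]
If $N\le\Delta^2$, this gives the claim. If $N>\Delta^2$, then Lemma~\ref{lem:cramer} gives $D\le\Delta!\le\Delta^N$.

To prove~\ref{it:single}, choose pairwise nonparallel edges $\Phi_1,\dots,\Phi_E$. For each $k$, choose a coordinate $j_k$ that is not constant on $\Phi_k$, and define
\[
\psi_k(x)=\varphi_{\Phi_k}(x,1+x_{j_k}),\qquad f=\prod_{k=1}^E\psi_k .
\]
On $F$, the polynomial $\psi_k$ is nonnegative and vanishes exactly on $\Phi_k$. So every $x\in\Phi_k$ is optimal for~\eqref{B}. Since the functions $a_r$ of $\Phi_k$ vanish at such an $x$,
\[
\nabla f(x)=\nu_{\Phi_k}(1+x_{j_k})\prod_{l\ne k}\psi_l(x).
\]
Consider any lift that is exact for $f$. For all but finitely many $x\in\Phi_k$, the last product is nonzero, the number $1+x_{j_k}$ is generic for $\Phi_k$, and $x\notin T(\{0,1\}^N)$. As in~\ref{it:edges}, such an $x$ gives a continuous coordinate whose column is nonzero and parallel to $\Phi_k$.
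\end{proof}

\begin{remark}[Other domains]
The proof applies unchanged if some coordinates of~\eqref{L} are constrained to be binary. If the box is replaced by a polytope $X$, it shows that $X$ has at least $E$ edge directions. For this, replace $\{0,1\}^N$ by the vertices of $X$ and the columns by the images of the edge directions of $X$, and differentiate along the edges of the smallest face containing $w$. In particular, an exact lift over a simplex with $N$ vertices requires $\binom N2\ge E$.
\end{remark}

\begin{remark}[The gap of smaller lifts]
Suppose a lift has fewer than $E$ continuous coordinates and $h$ is $L$-smooth, with $L>0$. The proof of~\ref{it:edges} gives a linear $f$, a point $w\in\cH$ with $T(w)$ optimal, and an index $i$ with $0<w_i<1$ and $\gamma:=\nabla f\tr T_i\ne0$. Changing $w_i$ by $-\gamma/(Ly)$ shows that $\eqref{L}^*\le\eqref{B}^*-\gamma^2/(2Ly)$ for all large $y$. So such a lift still has a gap of order at least $1/y$.
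\end{remark}

\subsection{Exact quadratic lifts}

Lemma~\ref{lem:first} suggests that the continuous variables should never be tied by an equation. Each of them should be either free in $[0,1]$ or held at a bound, where a smooth penalty can grow linearly. This means writing $F$ as a union of zonotopes, that is, affine images of boxes. The zonotopes may overlap, as in the following example.

\begin{example}[A triangle]
Let $F=\{x\in[0,1]^3:x_1+x_2+x_3=1\}$, with unit vectors $e_i$ indexed modulo $3$. At most one coordinate of a point of $F$ exceeds $\frac12$. So $F$ is the union of the three parallelograms
\[
\{x\in F:x_{i-1},x_{i+1}\le\tfrac12\}=\tfrac12(e_{i-1}+e_i)+\tfrac12[0,1](e_i-e_{i-1})+\tfrac12[0,1](e_{i+1}-e_i).
\]
Let $u_i$ select the $i$th parallelogram, and put
\begin{align*}
T(u,t)&=\tfrac12\textstyle\sum_iu_i(e_{i-1}+e_i)+\tfrac12\sum_it_i(e_{i+1}-e_i),\\
h(u,t)&=\textstyle\sum_iu_it_{i+1}+\rho\,(u_1+u_2+u_3-1)^2+\rho'\sum_iu_i(1-u_i).
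\end{align*}
The first sum in $h$ switches off the direction that the selected parallelogram does not use. The argument of Lemma~\ref{lem:assemble} below shows that this lift is exact for suitably large $\rho$ and $\rho'$.
\end{example}

In general, let $M=n(n+1)\Delta^2$. For $p\in\R^n$ and $I\subseteq\{1,\dots,E\}$, define
\[
Z(p,I)=\Big\{p+\frac1M\sum_{k\in I}t_kg_k:0\le t_k\le1\text{ for }k\in I\Big\}.
\]

\begin{lemma}
\label{lem:cover}
For every $x\in F$ there are $p\in\frac1{DM}\Z^n$ and $I$ with $|I|\le n$ such that $x\in Z(p,I)\subseteq F$.
\end{lemma}

\begin{proof}
Let $P$ be the slice containing $x$, and let $\eta=1/((n+1)\Delta)$. By Carath\'eodory's theorem, $x$ is a convex combination of vertices of $P$ in which some vertex $v$ has weight at least $1/(n+1)$ (cf.~\cite[eq.~(1.1)]{afs}). Hence $v_j\le(n+1)x_j$ and $1-v_j\le(n+1)(1-x_j)$ for all $j$. Since $\den(v)\le\Delta$, it follows that
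\begin{equation}
\label{eq:near}
x_j<\eta\ \Longrightarrow\ v_j=0,\qquad\qquad x_j>1-\eta\ \Longrightarrow\ v_j=1 .
\end{equation}
The cone generated by $P-v$ is generated by the edges at $v$. By Carath\'eodory's theorem for cones,
\[
x=v+\sum_{k\in I}\mu_k\sigma_kg_k,\qquad |I|\le n,\quad \mu_k\ge0,\quad\sigma_k\in\{\pm1\},
\]
where each $\sigma_kg_k$ points from $v$ along an edge of $P$. Let $Z$ be the set of points $v+\sum_{k\in I}\mu_k'\sigma_kg_k$ with $\lfloor M\mu_k\rfloor\le M\mu_k'\le\lfloor M\mu_k\rfloor+1$ for all $k\in I$. Then $x\in Z$. Moreover $Z=Z(p,I)$, where $p$ is obtained by taking $\mu'_k$ at its lower limit if $\sigma_k=1$ and at its upper limit otherwise. Clearly $DMp\in\Z^n$.

It remains to show that every $z\in Z$ lies in $F$. We have $Az=b$, $z_J=x_J$ and $\|z-x\|_\infty\le n\Delta/M=\eta$. If $x_j\ge\eta$, this gives $z_j\ge0$. If $x_j<\eta$, then $v_j=0$ by~\eqref{eq:near}. In that case each $\sigma_kg_k$ has a nonnegative $j$th entry, and again $z_j\ge0$. The inequality $z_j\le1$ follows symmetrically.
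\end{proof}

The next lemma turns a binary description of such a cover into a penalty.

\begin{lemma}
\label{lem:assemble}
Let $q$ be a quadratic polynomial with integer coefficients that is nonnegative on $\{0,1\}^K$, and let $S$ be its set of binary zeros. Let $p:\R^K\to\R^n$ be affine. Let $\ell_1,\dots,\ell_E$ be affine functions with integer coefficients that are nonnegative on $S$. Assume that
\begin{equation}
\label{eq:union}
F=\bigcup_{u\in S}Z(p(u),I(u)),\qquad\text{where }I(u):=\{k:\ell_k(u)=0\}.
\end{equation}
Then there are $\rho,\rho'\ge0$ such that
\[
T(u,t)=p(u)+\frac1M\sum_{k=1}^Et_kg_k,\qquad
h(u,t)=\sum_{k=1}^Et_k\ell_k(u)+\rho\,q(u)+\rho'\sum_{i=1}^Ku_i(1-u_i)
\]
is a lift of $F$, and on $[0,1]^{K+E}$ it satisfies
\begin{equation}
\label{eq:eb}
h(u,t)\ge\dist(T(u,t),F)+\sum_{i=1}^Ku_i(1-u_i).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega(u,t)=\dist(T(u,t),F)-\sum_kt_k\ell_k(u)$. Suppose first that $u\in S$. Setting $t_k=0$ for all $k\notin I(u)$ moves $T(u,t)$ into $F$. Since $\|g_k\|\le M$, the point moves by at most $\sum_{k\notin I(u)}t_k$. Since $\ell_k(u)\ge1$ for $k\notin I(u)$, we get $\omega(u,t)\le0$.

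Let $\rho\ge0$ be an upper bound for $\omega$ on the box. As $q\ge1$ on $\{0,1\}^K\setminus S$, we have $\omega(u,t)-\rho q(u)\le0$ for every binary $u$. Let $\kappa$ be a Lipschitz constant of $\omega-\rho q$ on the box with respect to $\|\cdot\|_1$. Comparing $(u,t)$ with $(\nint(u),t)$ and using~\eqref{eq:round} gives
\[
\omega(u,t)-\rho q(u)\le2\kappa\sum_iu_i(1-u_i).
\]
This is~\eqref{eq:eb} with $\rho'=2\kappa+1$. In particular, $h\ge0$ on the box and $T(\cH)\subseteq F$.

Conversely, by~\eqref{eq:union}, each $x\in F$ equals $T(u,t)$ for some $u\in S$ and $t\in[0,1]^E$ with $t_k=0$ for $k\notin I(u)$. At this point $h(u,t)=0$.
\end{proof}

\begin{theorem}[Exact quadratic lifts]
\label{thm:upper}
The set $F$ has a lift $(T,h)$ in which $h$ is quadratic, exactly $E$ coordinates are continuous, and the size $N$ satisfies
\begin{align}
N&\le 2E+O\big(n\log(2n\Delta D)\big),\label{eq:size1}\\
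N&\le E+O\big(n\log D+n^5\log^2(2\Delta)\big),\label{eq:size2}
\end{align}
with absolute implied constants. If $f$ is $\Lambda$-Lipschitz on $T([0,1]^N)$ and $y>\Lambda$, then $\eqref{L}^*=\eqref{B}^*$, and $T$ maps the optimal solutions of~\eqref{L} onto the optimal solutions of~\eqref{B}.
\end{theorem}

\begin{proof}
We give one construction for each bound and keep the smaller lift. Both use integer vectors $a,a',a''\in\{0,\dots,DM\}^n$, bits $\xi\in\{0,1\}^J$, and the equations
\begin{equation}
\label{eq:system}
Aa=DMb,\qquad a_J=DM\xi,\qquad a'=a-Dc^-,\qquad a''=a+Dc^+ .
\end{equation}
Here $c^-$ and $c^+$ are linear expressions in further variables, specified below. The variables introduced so far take $O(n\log(2n\Delta D))$ bits. Put $p=a/(DM)$.

On $Z(p,I)$, the $j$th coordinate ranges from $p_j-\frac1M\sum_{k\in I}(g_k^-)_j$ to $p_j+\frac1M\sum_{k\in I}(g_k^+)_j$, while $Ax$ and $x_J$ are constant. This has two consequences.
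\begin{enumerate}[label=(\alph*)]
\item If~\eqref{eq:system} holds and $c^\pm\ge\sum_{k\in I}g_k^\pm$, then $Z(p,I)\subseteq F$.
\item If $Z(p,I)\subseteq F$, $DMp\in\Z^n$ and $c^\pm=\sum_{k\in I}g_k^\pm$, then~\eqref{eq:system} has a solution with $a=DMp$.
\end{enumerate}

\emph{First construction.} Add bits $s_1,\dots,s_E$, and put $c^\pm=\sum_ks_kg_k^\pm$ and $\ell_k=1-s_k$. Let $q$ be the polynomial that Lemma~\ref{lem:qubo} gives for~\eqref{eq:system}. Then (a), (b) and Lemma~\ref{lem:cover} give~\eqref{eq:union}. Lemma~\ref{lem:assemble} yields a lift satisfying~\eqref{eq:size1}.

\emph{Second construction.} At most $n$ directions are needed at a time, so we store these directions instead of using one bit for each. Add integer vectors $c^{i,+},c^{i,-}\in\{0,\dots,\Delta\}^n$ for $i=1,\dots,n$, and put $c^\pm=\sum_ic^{i,\pm}$. We need an affine test for whether $g_k$ is among the stored vectors $c^{i,+}-c^{i,-}$. For this we use the squared polynomial from the proof that cyclic polytopes are neighborly~\cite{gale}.

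The linear function $\tau(g)=\sum_{j=1}^n(2\Delta+1)^{j-1}g_j$ is injective on $\{-\Delta,\dots,\Delta\}^n$, and there $|\tau|\le G:=(2\Delta+1)^n$. Add integer variables $\tau_1,\dots,\tau_n\in[-G,G]$. For $r=1,\dots,2n$, add integer variables of absolute value at most $(G+1)^{2n}$ for the coefficients of a polynomial $\pi_r(X)$ of degree $r$. With $\pi_0=1$, impose
\begin{equation}
\label{eq:poly}
\tau_i=\tau(c^{i,+}-c^{i,-}),\qquad \pi_r(X)=(X-\tau_{\lceil r/2\rceil})\,\pi_{r-1}(X),
\end{equation}
where the second identity is read coefficient by coefficient. For any choice of the vectors $c^{i,\pm}$, these equations have a unique solution, and it lies within the stated ranges.

Let $q$ be the polynomial that Lemma~\ref{lem:qubo} gives for~\eqref{eq:system} and~\eqref{eq:poly}. There are $O(n^2)$ coefficients, each with $O(n^2\log(2\Delta))$ bits. Each is multiplied by at most one $\tau_i$, which has $O(n\log(2\Delta))$ bits. So the new variables and their products take $O(n^5\log^2(2\Delta))$ bits.

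Define $\ell_k=\pi_{2n}(\tau(g_k))$. Since $\tau(g_k)$ is a fixed integer, $\ell_k$ is an affine function of the bits with integer coefficients. At every binary zero $u$ of $q$,
\[
\ell_k(u)=\prod_{i=1}^n(\tau(g_k)-\tau_i)^2\ge0 .
\]
Thus $k\in I(u)$ if and only if $g_k=c^{i,+}-c^{i,-}$ for some $i$. In that case $g_k^\pm\le c^{i,\pm}$, and different $k$ require different $i$. Hence $c^\pm\ge\sum_{k\in I(u)}g_k^\pm$, and (a) gives $Z(p(u),I(u))\subseteq F$.

Conversely, take $(p,I)$ from Lemma~\ref{lem:cover}. Store $(g_k^+,g_k^-)$, $k\in I$, in $|I|$ of the pairs $(c^{i,+},c^{i,-})$, and set the other pairs to zero. By (b), this extends to a binary zero $u$ of $q$ with $p(u)=p$ and $I(u)=I$. So~\eqref{eq:union} holds, and Lemma~\ref{lem:assemble} yields a lift satisfying~\eqref{eq:size2}.

\emph{Exactness.} We use the standard principle of exact penalization by distance~\cite[Prop.~2.4.3]{clarke}. For either lift and every $w\in[0,1]^N$, inequality~\eqref{eq:eb} gives
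\[
f(T(w))+y\,h(w)\ \ge\ \eqref{B}^*-\Lambda\dist(T(w),F)+y\,h(w)\ \ge\ \eqref{B}^*+(y-\Lambda)\,h(w).
\]
Since $T(\cH)=F$, the optimal values agree. The optimal solutions of~\eqref{L} are exactly the points $w\in\cH$ for which $T(w)$ is optimal for~\eqref{B}. By~\eqref{eq:eb}, only $t_1,\dots,t_E$ can be continuous coordinates, and by Theorem~\ref{thm:lower}\ref{it:edges} all of them are.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give~\eqref{eq:main} and the following characterization.

\begin{corollary}
\label{cor:poly}
The least number of continuous coordinates in an exact lift of $F$ is $E$. A family of sets $F$ has exact lifts of size polynomial in the encoding length of $(A,b)$ if and only if both $E$ and $\log D$ are polynomially bounded. In that case the penalty can be taken quadratic.
\end{corollary}

\begin{proof}
Combine the two theorems, noting that $\log\Delta$ is polynomial in the encoding length.
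\end{proof}

\subsection{Small reformulations without a nonnegative penalty}

Lemma~\ref{lem:first} relies on the term added to $f$ being nonnegative. We now show that Theorem~\ref{thm:lower} fails without this requirement. Following Di Pillo and Grippo~\cite{dg}, we treat the multipliers as variables and penalize the first-order conditions. Exactness of such functions is usually proved under a constraint qualification. For~\eqref{B} none is needed.

Let $C=\{1,\dots,n\}\setminus J$. For $w=(x,\lambda,\alpha,\beta)$ in the box $W_R=[0,1]^n\times[-R,R]^m\times[0,R]^C\times[0,R]^C$, put
\begin{align*}
r(w)&=(\nabla f(x)+A\tr\lambda)_C-\alpha+\beta,\\
H(w)&=\|Ax-b\|^2+\sum_{j\in J}x_j(1-x_j)+\|r(w)\|^2+\sum_{j\in C}\big(\alpha_jx_j+\beta_j(1-x_j)\big),
\end{align*}
and consider
\begin{equation}
\label{eq:pd}
\min\{f(x)+\lambda\tr(Ax-b)+y\,H(w):w\in W_R\}.
\end{equation}
This problem has at most $3n+m$ variables. It is a box-constrained quadratic problem whenever $f$ is quadratic.

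\begin{theorem}[Primal--dual reformulation]
\label{thm:pd}
Let $f$ be $L$-smooth on $[0,1]^n$. For every sufficiently large $R$ there is $y'$ with the following property. For all $y>y'$, we have $\eqref{eq:pd}^*=\eqref{B}^*$, and the $x$-components of the optimal solutions of~\eqref{eq:pd} are exactly the optimal solutions of~\eqref{B}.
\end{theorem}

\begin{proof}
An optimal solution $x$ of~\eqref{B} minimizes $f$ over a slice, which is defined by linear constraints. So it has Karush--Kuhn--Tucker multipliers, that is, $\lambda$ and $\alpha,\beta\ge0$ with $H(x,\lambda,\alpha,\beta)=0$. By Carath\'eodory's theorem, the nonzero multipliers can be taken to belong to linearly independent constraints. There are finitely many such sets of constraints, and $\nabla f$ is bounded on $[0,1]^n$. Hence for large $R$, every optimal $x$ extends to a zero of $H$ in $W_R$, where the objective of~\eqref{eq:pd} equals $\eqref{B}^*$.

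Fix such an $R$. Since $H\ge0$, and $H(w)=0$ implies $x\in F$, it suffices to prove that
\begin{equation}
\label{eq:claim}
\eqref{B}^*\le f(x)+\lambda\tr(Ax-b)+O(H(w))\qquad\text{for all }w\in W_R.
\end{equation}
In this proof, implied constants may depend on $f,A,b,J$ and $R$, but not on $w$.

By compactness, there is $\eta\in(0,\frac12)$ such that the following holds for all disjoint $I_0,I_1\subseteq\{1,\dots,n\}$. If some $x\in[0,1]^n$ satisfies $\|Ax-b\|\le\eta$, $x_j\le\eta$ on $I_0$ and $x_j\ge1-\eta$ on $I_1$, then some $z\in[0,1]^n$ satisfies $Az=b$, $z_j=0$ on $I_0$ and $z_j=1$ on $I_1$.

If $H(w)>\eta^2$, then~\eqref{eq:claim} holds because its other terms are bounded. So let $H:=H(w)\le\eta^2$ and $\xi=\nint(x_J)$. Then $\|Ax-b\|\le\eta$, and $\|x_J-\xi\|_1\le2H\le\eta$ by~\eqref{eq:round}. Put $I_0=\{j:x_j\le\eta\}$ and $I_1=\{j:x_j\ge1-\eta\}$, so that $J\subseteq I_0\cup I_1$. By the choice of $\eta$, the system
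\[
Az=b,\quad z_J=\xi,\quad z\in[0,1]^n,\quad z_j\le x_j\ \ (j\in I_0),\quad z_j\ge x_j\ \ (j\in I_1)
\]
is feasible. The point $x$ can violate only its first two conditions. Hoffman's theorem~\cite{hoffman} bounds the distance to the solution set of a feasible linear system by the violation times a constant that depends only on the coefficient matrix. Only finitely many matrices occur here. So the system has a solution $z$ with $\|z-x\|=O(\sqrt H)$.

Since $z\in F$ and $f$ is $L$-smooth,
\[
\eqref{B}^*\le f(z)\le f(x)+\lambda\tr(Ax-b)+(\nabla f(x)+A\tr\lambda)\tr(z-x)+O(H).
\]
In the last inner product, the coordinates in $J$ contribute $O(\|x_J-\xi\|_1)=O(H)$. The coordinates in $C$ contribute
\[
r(w)\tr(z-x)_C+\sum_{j\in C}\alpha_j(z_j-x_j)+\sum_{j\in C}\beta_j(x_j-z_j).
\]
The first term is $O(H)$. If $j\in I_0$, then $\alpha_j(z_j-x_j)\le0$. Otherwise $\alpha_j(z_j-x_j)\le\alpha_j\le\alpha_jx_j/\eta$. In the same way, $\beta_j(x_j-z_j)\le\beta_j(1-x_j)/\eta$. So the two sums add up to at most $H/\eta$, which proves~\eqref{eq:claim}.
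\end{proof}

\section{Reformulations of particular problems}
\label{sec:apps}

We now evaluate $\bx(F)$, first for continuous problems and then for mixed-integer problems.

\subsection{Continuous problems}

Without binary variables, the edge directions also control the denominators.

\begin{corollary}
\label{cor:polytope}
If $J=\emptyset$, then $\log D\le(1+nE)\log^2\Delta$. Hence a family of polytopes has exact lifts of polynomial size if and only if it has polynomially many edge directions.
\end{corollary}

\begin{proof}
Let $v$ and $v'=v+\mu g_k$ be adjacent vertices. Since the edge ends at $v'$, some $j$ has $(g_k)_j\ne0$ and $v'_j\in\{0,1\}$. Then $\mu=(v'_j-v_j)/(g_k)_j$, so $\den(v')$ divides $\den(v)\,(g_k)_j$. Fix a vertex $v^0$. The graph of $F$ is connected, so every prime factor of $D$ divides the product of $\den(v^0)$ and all nonzero entries of $g_1,\dots,g_E$. This product has absolute value at most $\Delta^{1+nE}$, and thus at most $(1+nE)\log\Delta$ prime factors. Every prime power dividing $D$ divides some $\den(v)$, so it is at most $\Delta$. This proves the inequality, and the rest follows from Corollary~\ref{cor:poly}.
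\end{proof}

For the $r\times r$ permutation matrices, \eqref{eq:qvz} gives an exact lift of size $r^2$. Dropping integrality has the following cost.

\begin{corollary}
\label{cor:birkhoff}
Let $F_r$ be the set of doubly stochastic $r\times r$ matrices. Then
\[
\bx(F_r)=\sum_{k=2}^r\frac1{2k}\Big(\frac{r!}{(r-k)!}\Big)^2+O(r^{10})=(c+o(1))\,r!\,(r-1)!,
\]
where $c=\frac12\sum_{j\ge0}(j!)^{-2}=1.139\ldots$.
\end{corollary}

\begin{proof}
The constraint matrix is totally unimodular, so $\Delta=D=1$. With $n=r^2$, inequality~\eqref{eq:main} gives $\bx(F_r)=E+O(r^{10})$. The vertices of $F_r$ are the perfect matchings of $K_{r,r}$, and two of them are adjacent exactly when their symmetric difference is one cycle~\cite{br}. The edge direction is the alternating $\pm1$ vector of that cycle. Every cycle occurs, because the nodes outside it can be matched. So $E$ is the number of cycles of $K_{r,r}$, and the $k$th term of the sum counts those of length $2k$. Substituting $j=r-k$ gives
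\[
\frac{E}{r!\,(r-1)!}=\frac12\sum_{j=0}^{r-2}\frac r{r-j}\cdot\frac1{(j!)^2}.
\]
Since $r/(r-j)\le j+1$, this tends to $c$ by dominated convergence.
\end{proof}

Set packing, which~\cite[Sec.~4.1]{qvz} reformulates without slack variables, behaves in the same way.

\begin{example}[Fractional set packing]
Consider the constraints $x_0+x_i\le1$ for $i=1,\dots,k$, written as equations with slack variables. For binary $x$, the penalty $x_0\sum_{i=1}^kx_i+\sum_{i=0}^kx_i(1-x_i)$ gives an exact lift of size $k+1$, since the slacks are affine functions of $x$. For continuous $x$, the feasible set is a pyramid over a $k$-cube. The $2^k$ edges at its apex are pairwise nonparallel, so every exact lift has at least $2^k$ continuous coordinates.
\end{example}

\subsection{Mixed-integer problems}

Problems with few equations, such as mixed-binary knapsack problems, have small exact lifts however large their coefficients are.

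\begin{corollary}
\label{cor:fixed}
For fixed $m\ge1$, an exact lift of $F$ with quadratic $h$ and size $O(n^{m+1}\log(2\Delta))$ can be computed in polynomial time.
\end{corollary}

\begin{proof}
The first construction in Theorem~\ref{thm:upper} remains valid if $D$ is replaced by a multiple. It also remains valid if the list $g_1,\dots,g_E$ is extended by other integer vectors $g$ with $Ag=0$, $g_J=0$ and $\|g\|_\infty\le\Delta$. By Lemma~\ref{lem:cramer}, we may replace $D$ by the absolute value of the product of the $O(n^m)$ nonzero subdeterminants of $A$. Likewise, we may list one vector for each set of at most $m+1$ columns outside $J$ that has a one-dimensional kernel. There are $O(n^{m+1})$ such sets, and~\eqref{eq:size1} gives the size. Lemma~\ref{lem:assemble} needs only upper bounds for $\omega$ and for a Lipschitz constant. Since $F\subseteq[0,1]^n$, such bounds are obtained by summing absolute values of coefficients.
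\end{proof}

Our last example shows that Corollary~\ref{cor:polytope} fails when binary variables are present. So the condition on $D$ in Corollary~\ref{cor:poly} cannot be dropped.

\begin{example}[Exponential size without edges]
Let $k\ge3$, $\xi\in\{0,1\}^k$ and $s,u_1,\dots,u_k\in[0,1]$, and impose
\[
u_i\le s,\quad u_i\le\xi_i,\quad s+\xi_i-u_i\le1\quad(i=1,\dots,k),\qquad s+\sum_{i=1}^k2^{i-1}u_i=1 .
\]
With slack variables in $[0,1]$, this defines a set $F$ with $n=5k+1$. The inequalities force $u_i=\xi_is$, and then $s=1/(1+\sum_i2^{i-1}\xi_i)$. So every slice is a point and $E=0$. On the other hand, $D=\operatorname{lcm}(1,\dots,2^k)\ge2^{2^k}$, because $\operatorname{lcm}(1,\dots,K)\ge2^K$ for $K\ge7$~\cite{nair}. The matrix $A$ has $3k$ rows of norm at most $2$ and one row of norm at most $2^k$. Hadamard's inequality gives $\Delta\le2^{4k}$, and Theorem~\ref{thm:lower}\ref{it:den} yields
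\[
\bx(F)\ge\frac{2^k}{8k}-\frac12 .
\]
\end{example}

\section{Final Remarks}
\label{sec:final}

The equivalence that~\cite{qvz} proves for binary problems extends to all mixed-binary linear sets, with a quadratic penalty and a finite multiplier, provided that the feasible set is described differently. The description needs one continuous variable for each edge direction, and no differentiable nonnegative penalty can do with fewer. When this is too many, Theorem~\ref{thm:pd} offers a small reformulation that depends on the objective. All of these statements concern global solutions. We make no claim about local minimizers or numerical conditioning.

Two questions remain. First, the terms involving $\log D$ in the two sides of~\eqref{eq:main} differ by a factor of order $n\log(2\Delta)$, and we do not know which arithmetic invariant determines $\bx(F)$ up to a constant factor. Second, the polynomial in Theorem~\ref{thm:lower}\ref{it:single} has a degree that grows with $E$. It would be interesting to know whether a single quadratic objective over a polytope can force every lift that is exact for it to have exponential size.

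\end{document}
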